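\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\widehat{\mathcal{K}}}
\newcommand{\w}{\widehat}
\newcommand{\ew}{(e^{i\omega})}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short proof of predictability for discrete time processes with energy decay on higher frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for Dokuchaev's theorem on one-step prediction of square-summable sequences whose Z-transform is bounded on the unit circle by a multiple of $\exp(-c|z+1|^{-q})$, where $c>0$ and $q>1$. The predictors are the original ones. All statements of the theorem follow from Parseval's identity and one pointwise estimate, which comes from the triangle inequality. The proof also gives a rate: for these sequences, the error is at most $\exp(-\gamma/2+o(\gamma))$ as the parameter $\gamma$ of the predictor tends to infinity.

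{\rm Index terms} --- Causal convolution, discrete time systems, prediction, spectrum degeneracy, Szeg\H{o}--Kolmogorov Theorem.

MSC 2010 classification: 42A38, 93E10, 62M15, 42B30.
\end{abstract}

\section{Introduction}
This paper concerns the prediction of a deterministic sequence from its past when its spectrum decays rapidly near one frequency. The classical background is the Szeg\H{o}--Kolmogorov Theorem: a stationary process can be predicted without error if the logarithm of its spectral density is not integrable (see, e.g., \cite{B}). That theorem asserts that good predictors exist, but it does not say whether a given filter is one of them. Explicit predictors that need no knowledge of the shape of the spectrum were constructed by Dokuchaev, for continuous time processes with exponential decay of energy in \cite{D10} and for band-limited sequences in \cite{D12a}. In \cite{D12}, he showed that the transfer functions
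\[
z\left(1-\exp\left(-\frac{\gamma}{z+\alpha}\right)\right),
\]
with $\gamma\to+\infty$ and with $\alpha\to1$ fast enough, predict the sequences whose Z-transform is $O(\exp(-c|z+1|^{-q}))$ on the unit circle, where $c>0$ and $q>1$.

The proof in \cite{D12} rests on a lemma with four parts. The circle is cut into two arcs that move with $\gamma$, and the error is written as a sum of two integrals. One integral is controlled by the length of its arc, and the other by dominated convergence, so no rate is obtained. The later papers known to us rely on this argument. The theorem is quoted in \cite{D14} to treat one-sided sequences. The extension to periodically located zeros in \cite{D18} quotes the lemma and again estimates two integrals. The treatment of bounded signals in \cite{D23} refers to the proof of the same lemma for its key estimate.

We prove the whole theorem by comparing the predictor with its limiting case $\alpha=1$. On the unit circle, the real part of $1/(z+1)$ is identically $1/2$. Hence, for $\alpha=1$, the transfer function differs from the ideal shift $z$ by exactly $e^{-\gamma/2}$ in modulus at every point $z\ne-1$ of the circle. This limiting function is not an admissible predictor, because its singularity lies on the circle. However, the triangle inequality shows that the cost of moving the singularity to $-\alpha$ is absorbed by the decay of the spectrum, up to a factor $e^{o(\gamma)}$. The result is one bound valid on the whole circle. There are then no integrals over arcs and no passage to the limit under an integral, and the same inequality gives individual and uniform predictability in all the norms considered.

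The predictors, the classes of processes, and the qualitative theorem are due to \cite{D12}. So are two ingredients used below: the inequality $|z+1|\le2|z+\alpha|$, applied there on one arc, and the comparison of $\gamma/|z+1|$ with $c/|z+1|^q$ near $z=-1$. The limiting function $\exp(-\gamma/(z+1))$ is a constant multiple of the reciprocal of a singular inner function. Weighted approximation of such reciprocals by bounded analytic functions is a classical subject going back to Keldysh and Beurling; see \cite{EKS} and the references there. Our proof uses no result from these papers. Its contribution is the comparison with $\alpha=1$ and the resulting error bound.

Section \ref{secMain} contains the definitions and the theorem, and Section \ref{secProof} contains the complete proof. Section \ref{secRob}, which is not needed for the proof, discusses the exactness of the rate and the effect of noise. Section \ref{secCon} collects some remarks.

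\section{Definitions and main result}\label{secMain}
We use the setting of \cite{D12}. Write $\T=\{z\in\mathbb{C}:|z|=1\}$, and write $\ell_r$ for the usual spaces of real sequences indexed by all integers. The Z-transform $X=\Z x$ of $x\in\ell_2$ is
\[
X(z)=\sum_{t=-\infty}^{\infty}x(t)z^{-t},
\]
understood as an element of $L_2(\T)$. The space $H^\infty$ consists of the bounded holomorphic functions on $\{|z|>1\}\cup\{\infty\}$.

\begin{definition}
The class $\K$ of admissible kernels consists of the real sequences $\w k$ that vanish for $t<0$ and satisfy $\Z\w k\in H^\infty$. The prediction and the prediction error of such a kernel for a process $x$ are
\[
\w x(t)=\sum_{s=-\infty}^{t}\w k(t-s)x(s),\quad d(t)=x(t+1)-\w x(t).
\]
\end{definition}

\begin{definition}
Consider a class $\Y\subset\ell_r$.
\begin{itemize}
\item[(i)] $\Y$ is $\ell_r$-predictable if there is one sequence of kernels in $\K$ along which $\|d\|_{\ell_r}\to0$ for every $x\in\Y$.
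\item[(ii)] $\Y$ is uniformly $\ell_r$-predictable if, for each $\varepsilon>0$, some kernel in $\K$ gives $\|d\|_{\ell_r}\le\varepsilon$ for all $x\in\Y$.
\end{itemize}
\end{definition}

Fix $q>1$. For $c>0$, $\omega\in(-\pi,\pi)$, and $x\in\ell_2$, put
\begin{gather*}
h(\omega,c)=\exp\frac{c}{|e^{i\omega}+1|^q},\\
N_c(x)=\esssup_{\omega\in(-\pi,\pi)}|X\ew|\,h(\omega,c).
\end{gather*}
This is the weight of \cite{D12}, because $|e^{i\omega}+1|^2=(\cos\omega+1)^2+\sin^2\omega$. Define
\begin{gather*}
\X(c)=\{x\in\ell_2:N_c(x)<+\infty\},\quad \X=\bigcup_{c>0}\X(c),\\
\U(c)=\{x\in\ell_2:N_c(x)\le1\}.
\end{gather*}

\begin{theorem}\label{ThM}
Let $q>1$ and $2\le r\le+\infty$.
\begin{itemize}
\item[(i)] $\X$ is $\ell_r$-predictable.
\item[(ii)] $\U(c)$ is uniformly $\ell_r$-predictable for every $c>0$.
\item[(iii)] Fix any $\mu>1$. For $\gamma>1$, put
\begin{gather}
\alpha=1-\gamma^{\frac{2\mu}{1-q}},\label{alpha}\\
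V(z)=1-\exp\left(-\frac{\gamma}{z+\alpha}\right),\quad \w K(z)=zV(z).\label{V}
\end{gather}
Then $\w k=\Z^{-1}\w K$ belongs to $\K$. For all $c>0$ and $x\in\X(c)$, its prediction error satisfies
\begin{equation}\label{main}
\|d\|_{\ell_r}\le e^{-\gamma(1/2-\eta)}N_c(x),
\end{equation}
where $\eta=2(c\gamma^{\mu-1})^{-2/(q-1)}$. In particular, as $\gamma\to+\infty$, the error of these kernels tends to zero for every $x\in\X$, and uniformly on each $\U(c)$.
\end{itemize}
\end{theorem}

Theorem 1 of \cite{D12} is this statement for $r=2$ and $r=+\infty$, without estimate (\ref{main}). Only large $\gamma$ matter in that theorem; we take $\gamma>1$ so that $\alpha\in(0,1)$.

\section{Proofs}\label{secProof}
\begin{lemma}\label{lemmaV}
Let $q>1$, $\alpha\in(0,1)$, $\gamma>0$, and $c>0$. Define $V$ by (\ref{V}), and put $\eta=2(1-\alpha)(\gamma/c)^{2/(q-1)}$. Then
\[
|1-V\ew|\le e^{-\gamma(1/2-\eta)}h(\omega,c),\quad\omega\in(-\pi,\pi).
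\]
\end{lemma}

{\it Proof of Lemma \ref{lemmaV}}. Put $z=e^{i\omega}$ and $s=|z+1|>0$. The triangle inequality gives $|z+\alpha|\ge1-\alpha$, and then $s\le|z+\alpha|+(1-\alpha)\le2|z+\alpha|$. Hence
\begin{align*}
\left|\frac1{z+\alpha}-\frac1{z+1}\right|&=\frac{1-\alpha}{s\,|z+\alpha|}\\
&\le\min\left(\frac1s,\frac{2(1-\alpha)}{s^2}\right)
\le\frac{c}{\gamma s^q}+\eta.
\end{align*}
The last step holds because $1/s\le c/(\gamma s^q)$ if $s^{q-1}\le c/\gamma$, and $2(1-\alpha)/s^2\le\eta$ otherwise. Since $\bar z=1/z$, we have $2\re\frac1{z+1}=\frac1{z+1}+\frac{z}{z+1}=1$. Therefore,
\[
\log|1-V(z)|=-\gamma\re\frac1{z+\alpha}\le-\frac\gamma2+\frac{c}{s^q}+\gamma\eta.
\]
This is the required inequality. $\Box$

\medskip
{\it Proof of Theorem \ref{ThM}}. The function $\w K$ is holomorphic for $|z|>\alpha$, tends to $\gamma$ at infinity, and is real for real $z>\alpha$. Hence $\w K(z)=\sum_{t\ge0}\w k(t)z^{-t}$ with real coefficients, and this series converges absolutely on $\T$ since $\alpha<1$. Thus $\w k\in\ell_1$ and $\w k\in\K$.

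For $\alpha$ given by (\ref{alpha}), the number $\eta$ in Lemma \ref{lemmaV} equals the one in (\ref{main}). Let $x\in\X(c)$. The error $d$ belongs to $\ell_2$, and its Z-transform on $\T$ is $zX-\w KX=z(1-V)X$. By Lemma \ref{lemmaV}, the modulus of this function is at most $e^{-\gamma(1/2-\eta)}N_c(x)$ almost everywhere. Parseval's identity now gives
\begin{align*}
\|d\|_{\ell_r}\le\|d\|_{\ell_2}
&=\left(\frac1{2\pi}\int_{-\pi}^{\pi}|(1-V\ew)X\ew|^2d\omega\right)^{\frac12}\\
&\le e^{-\gamma(1/2-\eta)}N_c(x),
\end{align*}
which is (\ref{main}). Since $\mu>1$, we have $\eta\to0$, and hence $e^{-\gamma(1/2-\eta)}\to0$, as $\gamma\to+\infty$ for each $c>0$. The kernels depend on neither $c$ nor $x$, so (i), (ii), and (iii) follow. $\Box$

\section{On the size of the error and on noise contamination}\label{secRob}
Throughout this section, the kernels are those of Theorem \ref{ThM}(iii). Estimate (\ref{main}) gives
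\[
\|d\|_{\ell_r}\le e^{-\gamma/4}N_c(x)\quad\text{if}\quad c\gamma^{\mu-1}\ge8^{(q-1)/2},
\]
since $\eta\le1/4$ in this case.

For $r=2$, the constant $1/2$ in (\ref{main}) is exact. Indeed,
\[
\frac1{1+\alpha}-\re\frac1{e^{i\omega}+\alpha}
=\frac{(1-\alpha)(1-\cos\omega)}{(1+\alpha)|e^{i\omega}+\alpha|^2}\ge0.
\]
Hence $|1-V|\ge e^{-\gamma/(1+\alpha)}$ on $\T$, and Parseval's identity gives $\|d\|_{\ell_2}\ge e^{-\gamma/(1+\alpha)}\|x\|_{\ell_2}$. Together with (\ref{main}), this shows that
\[
\lim_{\gamma\to+\infty}\gamma^{-1}\log\|d\|_{\ell_2}=-\tfrac12
\quad\text{for every nonzero } x\in\X.
\]

Next, suppose that the observed process is $x=x_0+\xi$, where $x_0\in\U(c)$. We assume that the noise has the form
\[
\xi(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\Xi(\omega)e^{i\omega t}d\omega,\quad
\|\Xi\|_{L_1(-\pi,\pi)}=\nu<+\infty.
\]
In this setting, \cite{D12} bounds the error by $\varepsilon+\nu(\kappa+1)$, where $\varepsilon$ bounds the error without noise and $\kappa=\max_{\T}|\w K|$. The dependence of $\varepsilon$ and $\kappa$ on $\gamma$ is not derived there. The first is now given by (\ref{main}). The second is
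\[
\kappa=e^{\gamma/(1-\alpha)}-1,
\]
because $|1-e^{-u}|\le e^{|u|}-1$ for $u=\gamma/(z+\alpha)$ and $|u|\le\gamma/(1-\alpha)$ on $\T$, with equality in both at $z=-1$.

Since $\w k\in\ell_1$, the noise contributes to $d(t)$ the term
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(e^{i\omega}-\w K\ew\bigr)\Xi(\omega)e^{i\omega t}d\omega,
\]
whose modulus is at most $\nu(\kappa+1)/(2\pi)$. Thus, for every $\gamma>1$,
\[
\|d\|_{\ell_\infty}\le e^{-\gamma(1/2-\eta)}+\frac{\nu}{2\pi}\exp\left(\gamma^{1+\frac{2\mu}{q-1}}\right).
\]
This makes explicit the trade-off between accuracy and robustness described in \cite{D12}.

\section{Concluding remarks}\label{secCon}
\begin{itemize}
\item[(i)] Formula (\ref{alpha}) enters the proof only through the conditions $\alpha\in(0,1)$ and $\eta\to0$. Hence the theorem holds, with $\eta$ as in Lemma \ref{lemmaV}, for any $\alpha(\gamma)\in(0,1)$ such that $(1-\alpha(\gamma))\gamma^{2/(q-1)}\to0$. This recovers the more general sufficient condition noted in \cite{D12}.
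\item[(ii)] Lemma \ref{lemmaV} is a pointwise bound, so the same proof gives (\ref{main}) with $N_c(x)$ replaced by the smaller quantity
\[
\left(\frac1{2\pi}\int_{-\pi}^{\pi}|X\ew|^2h(\omega,c)^2d\omega\right)^{1/2},
\]
for every $x\in\ell_2$ for which it is finite.
\item[(iii)] The bounded non-decaying signals of \cite{D23} are not covered here. The argument in that paper requires an estimate in the norm of absolutely convergent Fourier series, which a pointwise bound alone does not provide.
\end{itemize}

\end{document}
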